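# How many parameters does overparametrization take in periodic quantum neural networks?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Quantum Neural Network (QNN) is overparametrized once its quantum Fisher information matrix reaches its largest possible rank. That rank is at most the dimension of the dynamical Lie algebra $\mathfrak g$, and it has been asserted that $\dim(\mathfrak g)$ also bounds the critical number of parameters $M_c$. We determine how far this assertion can fail. We consider periodic QNNs in which every gate has its own trainable angle and the generators of a layer are linearly independent. Over all Lie algebras, the worst case is $M_c=(\tfrac18+o(1))\dim(\mathfrak g)^2$. For $\mathfrak g\cong\mathfrak{su}(N)$ with $N\ge4$ even, we construct QNNs with $M_c\ge N^3/16$, both for unitary compilation and for half-filled free fermions. Our main result is a nearly matching upper bound: whenever $\mathfrak g\cong\mathfrak{su}(N)$, one has $M_c=O(N^3\log^4N)$, for any generators, representation and training set. The worst-case exponent of $\dim(\mathfrak g)$ for these algebras is therefore exactly $3/2$.

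## I. INTRODUCTION

Quantum Neural Networks (QNNs) are parametrized circuits trained by a classical optimizer [1]. Their training often improves abruptly once the circuit has enough parameters [2]. Predicting where this happens is a basic problem of circuit design.

Larocca, Ju, García-Martín, Coles and Cerezo [3] gave the problem an algebraic form. They defined the critical number of parameters $M_c$ by the saturation of the rank of the Quantum Fisher Information Matrix (QFIM), a quantity also studied in [4]. They proved that this rank is at most the dimension of the Dynamical Lie Algebra (DLA) $\mathfrak g$, and inferred that $\dim(\mathfrak g)$ parameters suffice for overparametrization. The rank bound is correct. The inference, however, requires each parameter to add a new direction, and a periodic circuit must keep repeating gates that no longer do so.

Later work has computed the threshold numerically for particular ansatzes [5, 6], bounded the rank from above by counting redundancies [7], and designed circuits with optimal parameter counts [8]. When the gate order can be chosen freely, gate counts for local synthesis are known in terms of the commutator depth of the DLA [9]. For an arbitrary periodic circuit, the best guarantee known to us is the classical accessibility argument of control theory [10]. It gives one new direction per layer, and hence $M_c\le\dim(\mathfrak g)^2$.

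In this work we show that quadratic growth does occur, and we find its leading constant. We then turn to $\mathfrak g\cong\mathfrak{su}(N)$, which includes universal QNNs. There we prove that the worst case is $\dim(\mathfrak g)^{3/2}$ up to logarithmic factors. Throughout, all gates are independently trainable and the generators are linearly independent.

The upper bound is a growth theorem for the dimension of product sets in $SU(N)$. Its finite relatives are the product theorems for groups of Lie type [11–13], whose quantitative strength deteriorates with the rank of the group. Here the dependence on the rank is the whole question. Our $\mathfrak{su}(N)$ example consists of a large subgroup and a few further generators, a pattern also used for finite groups [11, 14].

## II. RESULTS

### A. Quantum Neural Networks

We use the periodic ansatz of [3],

$$U(\boldsymbol\theta)=\prod_{l=1}^{L}\prod_{k=1}^{K}e^{-i\theta_{lk}H_k},\tag{1}$$

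with $M=KL$ independent parameters. The generators $H_k$ are traceless and Hermitian. We always assume that they are linearly independent, since otherwise one could inflate $M$ by repeating a generator. The DLA $\mathfrak g$ is the real Lie algebra generated by $iH_1,\dots,iH_K$.

For an input state $|\psi\rangle$, the rank of the QFIM equals the rank of the differential of $\boldsymbol\theta\mapsto U(\boldsymbol\theta)|\psi\rangle$, viewed as a map into projective space. Let $R_\psi$ be its maximum over all depths and angles.

**Definition 1 (Overparametrization threshold [3]).** *The critical depth $L_c$ is the least $L$ for which the QFIMs of all training states attain their ranks $R_\psi$ at a common point. The critical number of parameters is $M_c=KL_c$.*

Let $f(M)$ be the largest rank of the differential of $\boldsymbol\theta\mapsto U(\boldsymbol\theta)$. Every QFIM has rank at most $f(M)$, and all QFIMs are saturated once $f(M)=\dim(\mathfrak g)$.

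In unitary compilation, the circuit acts on half of a maximally entangled state, which we call the *Choi input*. The QFIM is then proportional to the Hilbert–Schmidt Gram matrix of the operators $U^\dagger\partial_jU$. Its largest rank is therefore exactly $f(M)$.

### B. Theoretical Results

The proofs are sketched in the Methods and given in full in the Supplementary Information. Our first result concerns general DLAs.

**Theorem 1.** *For any QNN of the form (1) with linearly independent generators, and any training set,*

$$L_c\le1+\left\lceil\frac{\dim(\mathfrak g)-K}{2}\right\rceil,\qquad M_c\le\frac{(\dim(\mathfrak g)+3)^2}{8}.\tag{2}$$

*For every $N\ge2$ there is such a QNN with $\mathfrak g=\mathfrak{su}(N)\oplus\mathfrak{su}(N)$ for which, on the Choi input, the first bound is an equality and $M_c\ge\dim(\mathfrak g)^2/8$.*

For $K=2$, Eq. (2) gives $M_c\le\dim(\mathfrak g)+1$. Thus the criterion of [3] is correct, up to rounding, for circuits that alternate two generators.

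The extremal example in Theorem 1 has two noninteracting parts, one of which saturates long before the other. One might hope to recover the criterion by requiring the DLA to be simple. The next theorem rules this out.

**Theorem 2.** *For every even $N\ge4$ there are $K=N^2/4+1$ linearly independent generators of $\mathfrak{su}(N)$ such that*

$$M_c\ge N^3/16\tag{3}$$

*in each of the following settings:*

1. *The QNN acts on $\mathbb C^N$, with the Choi input.*
2. *The QNN acts on $N$ fermionic modes by number-conserving quadratic Hamiltonians, and the input is a Slater determinant with $N/2$ particles.*

For $N=2^n$, the first setting is a universal QNN on $n$ qubits. It needs $\Omega(8^n)$ parameters although $\dim(\mathfrak g)=4^n-1$. The second setting shows the same separation for a DLA of polynomial dimension. In both, $\mathfrak g$ acts faithfully on the invariant subspace generated by the input, so the symmetry-reduced DLA of [3] is $\mathfrak g$ itself.

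Our main result is that no choice of generators does substantially worse.

**Theorem 3.** *There is an absolute constant $C$ such that every QNN of the form (1) with linearly independent generators and $\mathfrak g\cong\mathfrak{su}(N)$, $N\ge2$, satisfies*

$$M_c\le C\,N^3\log^4N\tag{4}$$

*for every training set. More precisely, each layer supplies at least a fraction $K/(CN^3\log^3N)$ of the $\dim(\mathfrak g)-f(M)$ directions that are still missing.*

Theorem 3 holds in any representation of $\mathfrak{su}(N)$. It assumes nothing about the locality, spectra or ordering of the generators, and it does not require them to be generic.

## III. DISCUSSION

The dimension of the DLA bounds the capacity of a periodic QNN, but the number of parameters needed to reach that capacity can be much larger. Under our standing assumptions, the worst cases are as follows.

| Class of QNNs | Worst-case $M_c$ |
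|---|---|
| Two generators | $\dim(\mathfrak g)$, up to rounding |
| $\mathfrak g\cong\mathfrak{su}(N)$ | $\dim(\mathfrak g)^{3/2}$, up to logarithmic factors |
| Arbitrary DLA | $(\tfrac18+o(1))\dim(\mathfrak g)^2$ |

For circuit design, Theorem 2 shows that densely controlling one part of a system can waste almost all parameters. Theorem 3 limits this waste. When $K$ is much larger than $N$, every layer adds roughly $K/N$ directions or more, as long as a constant fraction of them is missing.

Several questions remain open. We do not know whether the logarithms in Eq. (4) can be removed, and we have not treated orthogonal or symplectic DLAs. For a prescribed $K$, our examples need order $N^2/\sqrt K$ layers, which matches Theorem 3 up to logarithms only for $K$ close to $N^2$. These examples use generating sets that are linearly independent but not minimal. Finally, our results concern rank saturation, and make no claim about local minima or about circuits with fixed gates.

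## IV. METHODS

### Sketch of the Proofs of Theorems 1 and 2

Call a gate *inactive* if it does not increase $f$. A gate that is inactive in one layer stays inactive in all later layers. If a layer has at most one active gate, then every generator is tangent to the reachable set, and the rank is saturated. This gives Eq. (2).

For Theorem 2, we control half of the modes completely and attach the other half through a single mode. Consecutive layers then share a large subgroup, so each adds only $O(N)$ directions.

### Sketch of the Proof of Theorem 3

Suppose that a layer adds far fewer than $K/N$ directions. It then contains long runs of inactive gates. These generate large subalgebras, which must contain matrices of low rank.

We measure the cost of a subspace of $\mathfrak{sl}_N(\mathbb C)$ by the number of directions it would add to the circuit. The subspaces of least cost per dimension form a Harder–Narasimhan filtration, which is nearly invariant under short circuits. We show that it also respects Lie brackets. This step follows the pattern of Miyaoka's integrability argument for tangent bundles [15] and uses the Faltings–Wüstholz theorem [16, 17].

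Next, we show that no nonzero matrix of rank at most $s$ is orthogonal to the tangent space of a generic circuit of depth $12sN$. A constant-rank argument in the style of Flanders [18] then forces the cheap subspaces to grow until they fill almost all of $\mathfrak{sl}_N(\mathbb C)$. Along the way we lower ranks by multiplication, in the spirit of work on lengths of matrix algebras [19]. The conclusion is that a layer can be slow only when few directions are missing.

## References

[1] M. Cerezo et al., Variational quantum algorithms, Nat. Rev. Phys. **3**, 625 (2021).

[2] B. T. Kiani, S. Lloyd, and R. Maity, Learning unitaries by gradient descent, arXiv:2001.11897.

[3] M. Larocca, N. Ju, D. García-Martín, P. J. Coles, and M. Cerezo, Theory of overparametrization in quantum neural networks, arXiv:2109.11676.

[4] T. Haug, K. Bharti, and M. S. Kim, Capacity and quantum geometry of parametrized quantum circuits, arXiv:2102.01659.

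[5] H. Hashimoto et al., Comprehensive numerical studies of barren plateau and overparametrization in variational quantum algorithm, arXiv:2602.03291.

[6] K. Yamanaka et al., Symmetries and overparametrization properties of Hamiltonian variational ansatzes for the $(1+1)$d $\mathbb Z_2$ lattice gauge theory, arXiv:2606.05719.

[7] M. Seksaria, A. Desu, and A. Prabhakar, Data informed ansatz selection for variational quantum circuits, arXiv:2611.05079.

[8] D. Wierichs, K. Kottmann, and N. Killoran, Unitary synthesis with optimal brick wall circuits, arXiv:2511.16736.

[9] B. Tsvelikhovskiy, Circuit synthesis for variational quantum algorithms: The depth of algebra and geometry, arXiv:2610.22689.

[10] V. Jurdjevic and H. J. Sussmann, Control systems on Lie groups, J. Differential Equations **12**, 313 (1972).

[11] L. Pyber and E. Szabó, Growth in finite simple groups of Lie type of bounded rank, arXiv:1005.1858.

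[12] E. Breuillard, B. Green, and T. Tao, Approximate subgroups of linear groups, arXiv:1005.1881.

[13] J. Bajpai, D. Dona, and H. A. Helfgott, Growth estimates and diameter bounds for untwisted classical groups, arXiv:2110.02942.

[14] E. Porat, On diameters of Cayley graphs over special linear groups, arXiv:2409.06929.

[15] Y. Miyaoka, Deformations of a morphism along a foliation and applications, Proc. Sympos. Pure Math. **46**, 245 (1987).

[16] G. Faltings and G. Wüstholz, Diophantine approximations on projective spaces, Invent. Math. **116**, 109 (1994).

[17] Y. André, On nef and semistable hermitian lattices, and their behaviour under tensor product, arXiv:1008.1553.

[18] H. Flanders, On spaces of linear transformations with bounded rank, J. London Math. Soc. **37**, 10 (1962).

[19] Y. Shitov, An improved bound for the length of matrix algebras, arXiv:1807.09310.

[20] M. Kuranishi, On everywhere dense imbedding of free groups in Lie groups, Nagoya Math. J. **2**, 63 (1951).

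[21] E. M. Andreev, E. B. Vinberg, and A. G. Elashvili, Orbits of greatest dimension in semi-simple linear Lie groups, Funct. Anal. Appl. **1**, 257 (1967).

---

# Supplementary Information

## I. PRELIMINARIES

*Generic* means on a dense open set of angles. An analytic matrix function on a connected domain has maximal rank generically. We often use the **constant-rank principle**: where a smooth family of linear maps has locally constant rank, its derivatives send the kernel into the image.

Write $g\cdot u=gug^{-1}$. Put $X_j=-iH_j$, extended periodically in $j$, and define

$$\varphi_j(\theta)=e^{\theta_1X_1}\cdots e^{\theta_jX_j},\qquad T_j(\theta)=\operatorname{span}_{\mathbb C}\{\varphi_j^{-1}\partial_a\varphi_j:a\le j\},\qquad f(j)=\max_\theta\dim T_j(\theta).$$

The opposite ordering convention in Eq. (1) amounts to inverting $U$, and gives the same $f(LK)$. We have

$$T_{j+1}(\theta,\tau)=e^{-\tau X_{j+1}}\cdot\big(T_j(\theta)+\mathbb CX_{j+1}\big).$$

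In particular, $f$ does not depend on the representation of $\mathfrak g$.

Gate $j+1$ is *inactive* if $f(j+1)=f(j)$. Equivalently, $X_{j+1}\in T_j(\theta)$ generically. For a subspace $S\subseteq\mathfrak g_{\mathbb C}$, define its *cost*

$$r_j(S)=\max_\theta\dim(T_j(\theta)+S)-f(j).$$

This is the dimension of $S$ modulo a generic $T_j(\theta)$. Hence $r_j$ is monotone and submodular:
$$r_j(S+S')+r_j(S\cap S')\le r_j(S)+r_j(S').$$

**Lemma 1.**

(a) *If gate $j$ is inactive, so is gate $j+K$. Moreover, $r_{j+K}\le r_j$ for all $j$.*

(b) *If $g$ is a product of gates $j+1,\dots,j'$ with any angles, then $f(j)+r_j(g\cdot S)\le f(j')+r_{j'}(S)$.*

(c) *If gate $j+1$ is inactive, then $r_{j+1}=r_j$.*

(d) *For subspaces $S,S'$ and generic $T=T_j(\theta)$,*
$$[S\cap T,\,S'\cap T]\subseteq T+S+S'.$$
*In particular, the elements of zero cost form a Lie algebra.*

*Proof.* (a) Both claims follow from $T_{j+K}(\theta)\supseteq T_j(\theta_{K+1},\dots,\theta_{K+j})$.

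(b) This follows from $g^{-1}\cdot T_j\subseteq T_{j'}$.

(c) Near a generic $\theta$, the image of $\varphi_j$ is a manifold $Z$ of dimension $f(j)$. Near $(\theta,0)$, the image of $\varphi_{j+1}$ is a manifold of the same dimension containing $Z$. The two germs coincide, so the same tangent spaces occur for both maps. The maximum defining the cost is attained in every open set of angles, which proves the claim.

(d) Near a generic point of $Z$, the intersections $S\cap T$ and $S'\cap T$ form vector bundles. Let $u,v$ be sections of them. The complex vector fields $z\mapsto zu(z)$ and $z\mapsto zv(z)$ are tangent to $Z$, and so is their bracket. After left translation, this bracket equals $[u,v]$ plus a derivative of $v$ minus a derivative of $u$. Those derivatives lie in $S'$ and $S$. ∎

A *run* is a block of consecutive inactive gates. Since $r_j(\mathbb CX_j)=0$, parts (c) and (d) show that a run has a single cost function, and that this function vanishes on the Lie algebra generated by the run.

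## II. PROOF OF THEOREM 1

Linear independence gives $f(K)=K$. Suppose a later layer has at most one active gate. Let $j$ be that gate, or any gate of the layer if none is active.

By Lemma 1(a), gates $j+1,\dots,j+K-1$ are inactive. Hence $r_j$ vanishes on all $K$ generators, and so on $\mathfrak g_{\mathbb C}$. This means that $f(j)=\dim(\mathfrak g)$. We conclude that

$$f(LK)\ge\min\{\dim(\mathfrak g),\,K+2(L-1)\}.$$

This proves the first bound. The second follows from
$$K(\dim(\mathfrak g)-K+3)/2\le(\dim(\mathfrak g)+3)^2/8.$$

For the example, let $D=N^2-1$. Take a basis of the first copy of $\mathfrak{su}(N)$ and two elements that generate the second copy, which exist by [20]. Then $K=D+2$ and $\dim(\mathfrak g)=2D$.

Only $2L$ parameters act on the second factor. Therefore $L_c\ge\lceil D/2\rceil$, which equals the upper bound, and $M_c\ge D^2/2=\dim(\mathfrak g)^2/8$. ∎

## III. PROOF OF THEOREM 2

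Let $2\le m<N$. A layer consists of a basis of $\mathfrak{su}(m)$ on coordinates $1,\dots,m$, followed by two generators of $\mathfrak{su}(N-m+1)$ on coordinates $m,\dots,N$. These $K=m^2+1$ matrices are linearly independent. They generate $\mathfrak{su}(N)$, because matrix units obey $[E_{am},E_{mb}]=E_{ab}$ for $a<m<b$.

The tangent directions of each layer lie in the sum of a conjugate of $\mathfrak{su}(m)$ and two lines. The last two gates of the layer commute with $\mathfrak{su}(m-1)$ on coordinates $1,\dots,m-1$. Hence the conjugates of $\mathfrak{su}(m)$ for consecutive layers share a conjugate of $\mathfrak{su}(m-1)$, which has codimension $2m-1$ in each. It follows that

$$f(LK)\le K+(L-1)(2m+1).$$

For the Choi input, $R_\psi=N^2-1$. The orbit of a half-filled Slater determinant is the Grassmannian of $N/2$-planes in $\mathbb C^N$, so there $R_\psi=N^2/2$. In both cases, $m=N/2$ gives

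$$L_c\ge1+\frac{N^2/4-1}{N+1}\ge\frac N4 .$$

Thus $M_c\ge N^3/16$. ∎

## IV. PROOF OF THEOREM 3

We work in the defining representation of $\mathfrak{su}(N)$. All constants implied by $O(\cdot)$ and $\Omega(\cdot)$ are absolute. Fix $L\ge0$ and put

$$\delta=f((L+1)K)-f(LK),\qquad\kappa=K/N,\qquad\eta=\delta/\kappa .$$

**Proposition 1.** $\;N^2-1-f((L+1)K)=O(\eta N^2\log^3N)$.

To see that this implies Theorem 3, let $m_L=N^2-1-f(LK)$. The proposition says that $m_{L+1}\le B(m_L-m_{L+1})$ for some $B=O(N^3\log^3N/K)$, and we may take $B\ge1$. Each layer therefore removes at least a fraction $1/(B+1)$ of the missing directions. After $O(B\log N)$ layers, $m_L<1$, so $m_L=0$.

If $\delta=0$, the rank is saturated by Section II. If $\eta\log N$ exceeds any fixed positive constant, the proposition is trivial. We therefore assume that $\delta\ge1$ and that $\eta\log N$ is smaller than a suitably small absolute constant. Since $1/\eta\le\kappa\le N$, both $\kappa$ and $N$ are then large.

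We use the following notation, where $S,S'$ are spaces of matrices and $E,F$ are subspaces of $\mathbb C^N$.

- $[S:S']=\dim S-\dim(S\cap S')$.
- $S$ is *self-adjoint* if it is closed under $u\mapsto u^\dagger$.
- $S^F=\{u\in S:uF=u^\dagger F=0\}$.
- $S|_E$ is the space of restrictions to $E$, and $\rho(S,E)$ is the codimension in $E$ of their common kernel.
- $\operatorname{cr}(F)=\{u:uF^\perp\subseteq F\}$.
- $P_F$ is the orthogonal projector onto $F$.

For self-adjoint $S$,

$$\dim S^F-\dim S^{F+E}\le2\dim(S^F|_E).\tag{S1}$$

The space $\operatorname{cr}(F)$ is self-adjoint, and its elements have rank at most $2\dim F$. If $F\cap F'=0$, then

$$u\in\operatorname{cr}(F)\cap\operatorname{cr}(F')\ \Longrightarrow\ \operatorname{im}u\subseteq F+F',\tag{S2}$$

because $u^\dagger$ maps $(F+F')^\perp$ into $F\cap F'$.

The inactive gates of layer $L+1$ form at most $2\delta$ maximal runs. Sections A and B apply to any one of them. Let $j$ be the position just before that run, let $r=r_j$, and let $V$ be the set of products of the next $K$ gates. Lemma 1(a,b) gives

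$$r(\gamma\cdot S)\le r(S)+\delta\qquad(\gamma\in V).\tag{S3}$$

A *path of length $t$* is a sequence $g_l=\gamma_1\cdots\gamma_l$, $0\le l\le t$, with $\gamma_l\in V$. Its endpoint lies in $V^t$.

### A. Generic circuits of moderate depth

**Lemma 2.** *Let $SU(N)$ act linearly on a vector space, and let $\mathcal X$ be a compact invariant semialgebraic set of real dimension $y$. Let $\ell$ be a linear functional that vanishes identically on no orbit in $\mathcal X$. For a generic path of length $t>3y$, no $x\in\mathcal X$ satisfies $\ell(g_l^{-1}x)=0$ for all $1\le l\le t$.*

*Proof.* Number the gates of the path from $1$ to $tK$. The angles that admit such an $x$ form a closed set. Suppose this set has an interior point. Stratify the semianalytic set of solutions $(\theta,x)$ and apply Sard's theorem. This gives an analytic solution $x(\theta)$ on an open box $B$.

Put $x_a(\theta)=\varphi_a(\theta)^{-1}x(\theta)$. After shrinking $B$, all the maps $x_a$ and $(x_{a-1},\theta_a)$ have constant rank. Let $y_a\le y$ be the rank of $x_a$, and let $Y_a$ be its local image.

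Call gate $a$ *free* if $(x_{a-1},\theta_a)$ has rank $y_{a-1}+1$. Consider a tangent vector killed by $dx_0$ and by $d\theta_a$ for all free $a$. By induction on $a$, it is killed by every $d\theta_a$ and $dx_a$, so it is zero. Hence at most $y$ gates are not free. At such a gate $y_a\ge y_{a-1}-1$, since $(x_a,\theta_a)$ determines $x_{a-1}$.

At a free gate, the image of $dx_a$ equals the image of $d\Psi$ at $(\theta,\theta_a)$, where

$$\Psi(\theta,\tau)=e^{-\tau X_a}x_{a-1}(\theta),\qquad(\theta,\tau)\in B\times\mathbb R .$$

So either $y_a=y_{a-1}+1$, or $y_a=y_{a-1}$ and the vector field of $X_a$ is tangent to $Y_{a-1}$. The first alternative occurs at most $2y$ times.

In the second alternative, any generator $X$ tangent to $Y_{a-1}$ is also tangent to $Y_a$. Indeed, the analytic condition $\operatorname{rank}(d\Psi,X\Psi)\le y_{a-1}$ holds near $\tau=0$, and therefore everywhere.

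Since $t>3y$, the second alternative holds at every gate of some $\gamma_l$. All generators are then tangent to $Y_{lK}$, and hence so is all of $\mathfrak{su}(N)$. Thus $Y_{lK}$ contains an open piece of an orbit. The functional $\ell$ vanishes on $Y_{lK}$, and by analyticity on that whole orbit. This is a contradiction. ∎

**Corollary 1.** *Let $1\le s<N$ and $t\ge12sN$. Each of the following holds for a generic path of length $t$ with endpoint $g$.*

(a) *Let $T$ be the span of the derivatives $g^{-1}\partial g$. No nonzero matrix $\xi$ of rank at most $s$ satisfies $\operatorname{Tr}(Y\xi)=0$ for all $Y\in T$.*

(b) *For a given nonzero vector $v$, the vectors $g_1v,\dots,g_tv$ span $\mathbb C^N$.*

(c) *For given subspaces $A,B$ with $\dim A+\dim B\le N$, we have $gA\cap B=0$.*

*Proof.* For (a), apply Lemma 2 to the unit-norm matrices of rank at most $s$, a set of real dimension less than $4sN$. Take $\ell(\xi)=\operatorname{Tr}(X\xi)$, where $X$ is the last generator in $V$. The hypothesis on orbits holds because $\mathfrak{sl}_N$ is an irreducible module and $\xi$ is not scalar. The claim follows because $g\cdot T$ contains $g_l\cdot X$ for every $l\ge1$.

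For (b), apply Lemma 2 to unit vectors, with $\ell(x)=v^\dagger x$.

For (c), suppose that the map $A\to\mathbb C^N/B$ induced by a generic $g$ has a nonzero kernel vector $a$. By the dimension assumption, it also has a nonzero cokernel covector $b$. The constant-rank principle gives $b(gYa)=0$ for all $Y\in T$, which contradicts (a). ∎

### B. The filtration by cost

For $\lambda\ge0$, let $\mathcal U_\lambda$ be the largest subspace of $\mathfrak{sl}_N(\mathbb C)$ that minimizes $r(S)-\lambda\dim S$. It exists by submodularity. It is self-adjoint because every $T_j(\theta)$ is.

**Lemma 3.** *The spaces $\mathcal U_\lambda$ increase with $\lambda$ and have the following properties.*

(a) *For every $S$ and $\lambda>0$, $\;[S:\mathcal U_\lambda]\le r(S)/\lambda$.*

(b) *For every path of length $t$ and $0<\Delta\le\lambda$,*
$$\Big[\sum_lg_l\cdot\mathcal U_\lambda:\mathcal U_{\lambda+\Delta}\Big]\le\frac{t\delta}\Delta,\qquad\Big[\mathcal U_{\lambda-\Delta}:\bigcap_lg_l\cdot\mathcal U_\lambda\Big]\le\frac{t\delta}\Delta .$$

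(c) *Lie brackets satisfy $[\mathcal U_\lambda,\mathcal U_{\lambda'}]\subseteq\mathcal U_{\lambda+\lambda'}$.*

For (c) we use a published theorem. Give a finite-dimensional complex vector space $q$ decreasing filtrations. Its *slope* is the sum, over the filtrations, of the average weight. Quotients carry the image filtrations, and weights add in tensor products.

> **Tensor product theorem** ([16]; dual form of [17, Theorem 0.7]). The least slope of a nonzero quotient of $A\otimes A'$ equals the sum of the corresponding least slopes for $A$ and $A'$.

*Proof of Lemma 3.* Let the *excess* $e_\lambda(S)\ge0$ be $r(S)-\lambda\dim S$ minus its minimum over subspaces. Put $\mathcal U^\pm=\mathcal U_{\lambda\pm\Delta}$. Submodularity and minimality give

$$r(S)-r(S\cap\mathcal U^+)\ge r(S+\mathcal U^+)-r(\mathcal U^+)\ge(\lambda+\Delta)[S:\mathcal U^+],$$
$$r(S+\mathcal U^-)-r(S)\le r(\mathcal U^-)-r(S\cap\mathcal U^-)\le(\lambda-\Delta)[\mathcal U^-:S].$$

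The spaces $S\cap\mathcal U^+$ and $S+\mathcal U^-$ have nonnegative excess. Hence $[S:\mathcal U^+]$ and $[\mathcal U^-:S]$ are both at most $e_\lambda(S)/\Delta$. The first of these bounds holds for all $\lambda\ge0$ and $\Delta>0$. Taking $S=\mathcal U_\lambda$ proves monotonicity, and taking $\lambda=0$ proves (a).

Adding $\mathcal U_\lambda$ to a space, or intersecting with it, does not increase the excess. By (S3), conjugating by an element of $V$ increases it by at most $\delta$. Now write

$$\sum_lg_l\cdot\mathcal U_\lambda=\mathcal U_\lambda+\gamma_1\cdot(\mathcal U_\lambda+\gamma_2\cdot(\cdots)).$$

This space has excess at most $t\delta$, and the same argument applies to the intersection. This proves (b).

For (c), put $A=\mathcal U_\lambda$, $A'=\mathcal U_{\lambda'}$ and $B=\mathcal U_{\lambda+\lambda'}$. Let $B'=B+[A,A']$ and suppose $B'\ne B$. For a fixed $S\subseteq A$ and generic $T=T_j(\theta)$,

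$$\dim\frac{A}{(A\cap T)+S}=r(A)-r(S)\le\lambda\dim(A/S),\tag{S4}$$

and similarly for $A'$.

Choose a ball of angles on which Lemma 1(d) holds for $A,A'$, and on which $T$ is generic with respect to $A,A',B,B'$. For each $S$, the points of the ball where (S4) fails are zeros of a linear combination of the Plücker coordinates of $A\cap T$ that does not vanish identically. These combinations lie in one finite-dimensional space of analytic functions. Hence there is a number $q_0$ with the following property. For every $q$, one can choose $q$ points, with tangent spaces $T^1,\dots,T^q$, so that for each $S$ the bound (S4) fails at no more than $q_0$ of them. We arrange the same for $A'$.

In the $i$-th filtration of $A$, give $A\cap T^i$ weight $0$ and the quotient weight $-1$. Do likewise for $A'$. Every nonzero quotient of $A$ has slope at least $-q\lambda-q_0$, and every nonzero quotient of $A'$ has slope at least $-q\lambda'-q_0$.

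The bracket makes $B'/B$ a quotient of $A\otimes A'$. Its slope is therefore at least $-q(\lambda+\lambda')-2q_0$. By Lemma 1(d), the weight-zero part of its $i$-th filtration lies in $(B'\cap(T^i+B))/B$. That space has codimension $r(B')-r(B)$, and all other weights are at most $-1$. Thus

$$q\,\big(r(B')-r(B)\big)\le\big(q(\lambda+\lambda')+2q_0\big)\dim(B'/B).$$

Letting $q\to\infty$ shows that $B'$ is also a minimizer at $\lambda+\lambda'$. This contradicts the maximality of $B$. ∎

The Lie algebra of the run lies in $\mathcal U_0$. By (c), every $\mathcal U_\lambda$ is invariant under it.

### C. Large simple ideals

Let $\mathfrak h$ be a simple ideal, of rank $h$, in the Lie algebra of one of the runs. Its *support* is the subspace $\mathfrak h\mathbb C^N$. Call $\mathfrak h$ *large* if $h\ge9$ and its support has dimension less than $h^2/2$.

For $h\ge9$, every nontrivial irreducible representation of dimension less than $h^2/2$ is the defining representation of a classical algebra or its dual. This is a standard consequence of Weyl's dimension formula (see [21]).

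The nonzero weight spaces of a large ideal are therefore spaces $E_a^+$ and $E_a^-$, of weights $\pm e_a$, where $a$ takes $h$ or $h+1$ values. Their dimensions $\mu_+$ and $\mu_-$ do not depend on $a$, and one of them may be zero. Put

$$E_a=E_a^+\oplus E_a^-,\qquad\mu=\mu_++\mu_-,\qquad E_{\mathfrak h}=\bigoplus_aE_a.$$

The zero weight space inside the support has dimension at most $\mu$. Since $h\mu$ is at most the dimension of the support, we have $\mu<h/2$, and $\mu^2$ is at most half that dimension.

Two large ideals of the same run have orthogonal supports. Otherwise both would act nontrivially on an irreducible subspace of dimension at least $hh'$, which is too large for the ideal of smaller rank. Consequently,

$$\sum\mu^2\le N/2\quad\text{over the large ideals of each run.}\tag{S5}$$

**Lemma 4.** *Let $W$ be the complex span of all large ideals of all runs. Then $\dim W\ge K/2$, and $r(W)\le\delta$ for the cost function of every run.*

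*Proof.* A simple ideal that is not large has dimension at most a constant times that of its support. At most $\log_2N$ simple ideals act nontrivially on any one irreducible subspace. The center of the Lie algebra of a run has dimension at most $N$.

Hence the large ideals span all but $O(N\log N)$ dimensions of the Lie algebra of each run. The runs contain $K-\delta$ independent generators, so
$$\dim W\ge K-O(\delta N\log N)=K(1-O(\eta\log N))\ge K/2.$$

By Lemma 1(a), each run has an inactive copy starting within one period after position $j$. Visit these copies in order, using Lemma 1(b) with $g=1$. At each one, discard its Lie algebra, which has zero cost there. This gives $f(j)+r(W)\le f(j+K)\le f(j)+\delta$. ∎

### D. Matrices of low rank

Fix a large ideal and use the filtration of its run. Choose four indices and label them $1,\dots,4$. They determine a subalgebra $\mathfrak{su}(4)$, which acts trivially on $E^0=(E_1\oplus\dots\oplus E_4)^\perp$. Let $\iota_a^\pm:\mathbb C^{\mu_\pm}\to E_a^\pm$ be isometries compatible with this action.

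The matrices of weight $e_a$ for this $\mathfrak{su}(4)$ are exactly

$$c^{(a)}=\iota_a^+x+x'\iota_a^{-\dagger},\qquad x:E^0\to\mathbb C^{\mu_+},\quad x':\mathbb C^{\mu_-}\to E^0 .$$

We identify the pair $c=(x,x')$ with the block matrix $x\oplus x'^{\mathsf T}$, which has $\mu$ rows and at most $2N$ columns. Similarly, for a block matrix $G=G^+\oplus(G^-)^{\mathsf T}$ of size $\mu$, put

$$z_G=\iota_1^+G^+\iota_2^{+\dagger}-\iota_2^-G^-\iota_1^{-\dagger}.$$

Define
$$\mathcal C_\lambda=\{c:c^{(1)}\in\mathcal U_\lambda\},\qquad\mathcal A_\lambda=\{G:z_G\in\mathcal U_\lambda\}.$$
By $\mathfrak{su}(4)$-invariance, $c\in\mathcal C_\lambda$ also gives $c^{(2)}\in\mathcal U_\lambda$. Direct multiplication shows that
$$[c_1^{(1)},c_2^{(2)\dagger}]=z_{c_1c_2^\dagger},\qquad[z_G,c^{(2)}]=(Gc)^{(1)}.$$
The matrix $z_{\mathbb 1}$ is a root vector of $\mathfrak{su}(4)$. Lemma 3(c) therefore gives

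$$\mathbb 1\in\mathcal A_0,\qquad\mathcal C_\lambda\mathcal C_{\lambda'}^\dagger\subseteq\mathcal A_{\lambda+\lambda'},\qquad\mathcal A_\lambda\mathcal C_{\lambda'}\subseteq\mathcal C_{\lambda+\lambda'}.\tag{S6}$$

A *probe of level $\lambda$* is a nonzero positive semidefinite $G\in\mathcal A_\lambda$. For a probe, put
$$I_a=\iota_a^+\operatorname{im}G^+\oplus\iota_a^-\operatorname{im}G^-.$$
The Hermitian matrix $w=z_G+z_G^\dagger$ lies in $\mathcal U_\lambda$ and has image $I_1\oplus I_2$.

**Lemma 5.** *Let $G$ be a probe of level $\lambda$, and let $\mu/N\le p\le1$. Suppose that a self-adjoint space $\mathcal P\subseteq\mathcal U_\lambda$ satisfies*
$$\dim(\mathcal P|_{I_1})\ge8pN\rho(\mathcal P,I_1)>0.$$
*Then there is a probe $G'$ of level $O(\lambda p^{-1}\log N)$ and rank less than $4/p$ such that $\dim(G'\mathcal C_{2\lambda})\ge pN$.*

*Proof.* Put $\rho=\rho(\mathcal P,I_1)$. For $u\in\mathcal P$, let $c(u)\in\mathcal C_\lambda$ be its component of weight $e_1$. Let
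$$\mathcal D=\{Gc(u):u\in\mathcal P\}\subseteq\mathcal C_{2\lambda}.$$

By self-adjointness, one $\rho$-dimensional space $A\subseteq I_1$ satisfies $uP_{I_1}=uP_A$ and $P_{I_1}u=P_Au$ for all $u\in\mathcal P$. Hence the joint image $\operatorname{im}\mathcal D$ has dimension at most $2\rho$.

Let $P^\pm$ project onto $I_1\cap E_1^\pm$. The matrix $Gc(u)$ determines both $P^+uP_{E^0}$ and $P_{E^0}uP^-$. Using self-adjointness again,

$$\dim\mathcal D\ge\tfrac12\dim(P_{E^0}\mathcal PP_{I_1})\ge\tfrac12(8pN\rho-4\mu\rho)\ge pN\dim\operatorname{im}\mathcal D .$$

Replace $\mathcal D$ by a nonzero subspace that still satisfies $\dim\mathcal D\ge pN\dim\operatorname{im}\mathcal D$ and has the smallest possible joint image. Then

$$\dim(P_I\mathcal D)\ge pN\dim I\qquad\text{for all }I\subseteq\operatorname{im}\mathcal D.\tag{S7}$$

Indeed, if (S7) failed, $\{c\in\mathcal D:P_Ic=0\}$ would be an admissible choice with a smaller joint image.

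Start with any nonzero $y\in\mathcal D$. Suppose the current $y$ has image $I\subseteq\operatorname{im}\mathcal D$ and rank $b\ge4/p$. Choose $I'\subseteq I$ of dimension $\lceil pb/2\rceil-1$. The equation $P_{I'}c=0$ imposes fewer than $pNb$ conditions. By (S7), it has a solution $c\in\mathcal D$ with $P_Ic\ne0$.

The matrix $cc^\dagger y$ is then nonzero, has image in $\operatorname{im}\mathcal D$, and has rank at most $(1-p/4)b$. Replacing $y$ by it raises the level by $4\lambda$. After $O(p^{-1}\log N)$ steps, the rank is below $4/p$. Take $G'=yy^\dagger$. The bound on $\dim(G'\mathcal C_{2\lambda})$ follows from (S7). ∎

**Lemma 6.** *For some run, some large ideal and some choice of indices, there is a probe of level $O(\eta\log N)$ and rank $O(N/\kappa)$.*

*Proof.* Start with $F=0$. As long as some large ideal satisfies $\dim(F+E_{\mathfrak h})-\dim F\ge\mu$, replace $F$ by $F+E_{\mathfrak h}$.

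When this process stops, the support of each large ideal projects onto a subspace of $F^\perp$ of dimension at most $2\mu$. Elements of $W^F$ equal their compressions to $F^\perp$. By (S5),
$$\dim W^F\le\sum4\mu^2\le4\delta N\le K/4.$$

During the process, $\dim W^F$ has dropped by at least $K/4$, while $\dim F$ has grown by at most $N$. So at some step $\dim F$ grows by some $b\ge\mu$ and $\dim W^F$ drops by at least $\kappa b/4$. Fix the ideal used at that step and its run, and let $F$ denote the space just before the step.

If $\mu\le128N/\kappa$, take the probe $\mathbb 1$.

Otherwise $\kappa>128\mu$, since $\mu^2\le N$. Put $\lambda=8\eta/\mu$ and $\mathcal P=W^F\cap\mathcal U_\lambda$. By Lemmas 3(a) and 4, $\mathcal P$ has codimension at most $\kappa\mu/8$ in $W^F$. Therefore
$$\dim\mathcal P-\dim\mathcal P^{F+E_{\mathfrak h}}\ge\kappa b/8.$$

Add the spaces $E_a$ to $F$ one at a time. Some addition $F'\to F'+E_a$ contributes $b'\ge1$ dimensions and causes a drop of at least $\kappa b'/8$. Relabel this index as $1$. By (S1),

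$$\dim(\mathcal P^{F'}|_{E_1})\ge\frac{\kappa b'}{16}\ge\frac{\kappa}{16}\,\rho(\mathcal P^{F'},E_1)>0 .$$

Apply Lemma 5 with $G=\mathbb 1$ and $p=\kappa/(128N)$. Since $\mu p>1$, the resulting level is $O(\eta\log N)$. ∎

From now on, we fix the run, the ideal and the probe $G$ given by Lemma 6.

### E. Growth of the cheap subspaces

**Lemma 7.** *For some $\lambda=O(\eta\log^3N)$, the space $\mathcal C_\lambda$ contains a subspace of dimension $\Omega(N)$ whose joint image has dimension $O(1)$.*

*Proof.* Put $\alpha=10^{-3}$ and $\beta=10^{-5}$. Let $w=z_G+z_G^\dagger$ and $\nu=\operatorname{rank}w$. Then $\nu=O(N/\kappa)$, and $\nu^2\le2N$ by (S5).

*Choice of levels.* Let $\Delta$ be a large constant times $\eta\log N$, so that $G$ has level at most $\Delta/2$. The dimension of a nonzero $\mathcal U_\lambda$ can double at most $2\log_2N$ times. So there are levels $\lambda_a=\lambda_0+a\Delta$, with $\Delta\le\lambda_0=O(\eta\log^2N)$, such that

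$$D:=\dim\mathcal U_{\lambda_0}\ge K/4,\qquad\dim\mathcal U_{\lambda_5}\le2D .$$

Here the lower bound on $D$ comes from Lemmas 3(a) and 4.

Put $s=\lceil\nu D/(\alpha\beta N^2)\rceil<N$ and $t=12sN$. Since $\delta N\le4\eta D$ and $\delta\nu/N=O(\eta)$, we have $t\delta=O(\eta D)$. Hence we may assume

$$t\delta/\Delta\le D/1000,\qquad\nu^2\le D/1000 .$$

We will derive a contradiction from the following assumption:

$$\dim(\mathcal P|_{I_1})\le\beta N\rho(\mathcal P,I_1)\quad\text{for all self-adjoint }\mathcal P\subseteq\mathcal U_{\lambda_5}.\tag{S8}$$

Once (S8) is refuted, Lemma 5 with $p=\beta/8$ and Eq. (S6) prove the present lemma.

*An expansion inequality.* Let $\mathcal X\subseteq\mathcal U_{\lambda_4}$ be a space of matrices whose images lie in a subspace $A$. Choose a generic $g\in V^t$, let $T$ be as in Corollary 1(a), and put
$$\mathcal X'=\mathcal X\cap g^{-1}\cdot\mathcal U_{\lambda_5}.$$
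By Lemma 3(b), $\mathcal X'$ has codimension at most $D/1000$ in $\mathcal X$. It is self-adjoint if $\mathcal X$ is.

Given any chain $F_0\subseteq F_1\subseteq\cdots$, put $\mathcal X'_l=\{u\in\mathcal X':uF_{l-1}=0\}$ and $\rho_l=\rho(\mathcal X'_l,F_l)$. We claim that

$$(N-\dim A)\sum_l\min(s,\rho_l)\le3D.\tag{S9}$$

Apply the constant-rank principle to the maps $u\mapsto g\cdot u$ from $\mathcal X$ to $\mathfrak{sl}_N/\mathcal U_{\lambda_5}$. It gives
$$[T,\mathcal X']\subseteq\mathcal X+g^{-1}\cdot\mathcal U_{\lambda_5},$$
and the right side has dimension at most $3D$. Since $P_{A^\perp}[Y,u]=P_{A^\perp}Yu$, the span of $P_{A^\perp}T\mathcal X'$ also has dimension at most $3D$.

Choose $B_l\subseteq F_l$ of dimension $\min(s,\rho_l)$ that meets the common kernel of $\mathcal X'_l$ trivially. The restrictions of $P_{A^\perp}T\mathcal X'_l$ to $B_l$ span all maps $B_l\to A^\perp$. Otherwise some nonzero $\xi:A^\perp\to B_l$ would satisfy $\operatorname{Tr}(Yu\xi)=0$ for all $Y\in T$ and $u\in\mathcal X'_l$. Corollary 1(a) would give $u\xi=0$ for every such $u$, contrary to the choice of $B_l$.

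The matrices used at step $l$ vanish on $F_{l-1}$, so the contributions of different steps are independent. This proves (S9).

*A nearly invariant space.* Choose a generic path $g_l$ of length $t$, and put $w_l=g_l\cdot w$ and $J_l=\operatorname{im}w_l$. By Corollary 1(b), the spaces $g_lI_1$ span $\mathbb C^N$. Moreover, $P_{J_0}$ is injective on every $J_l$, because this holds at zero angles. Let

$$S=\bigcap_lg_l\cdot\mathcal U_{\lambda_1}.$$

This space is self-adjoint, and Lemma 3(b) gives $0.999D\le\dim S\le2D$.

Start with $F=J_0$. As long as some $l$ satisfies $\dim(S^F|_{J_l})\ge4\beta Ns$, add $J_l$ to $F$. Each addition lowers $\dim S^F$ by at least $4\nu D/(\alpha N)$, so there are at most $\alpha N/(2\nu)$ additions. Then add further spaces $J_l$ until $\dim F\ge\alpha N$. We end with

$$\alpha N\le\dim F\le2\alpha N,\qquad\dim(S^F|_{J_l})<4\beta Ns\quad\text{for all }l.\tag{S10}$$

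*Case 1: $\dim S^F\ge D/2$.* Take $\mathcal X=S^F$, $A=F^\perp$ and $F_l=F+\sum_{i\le l}g_iI_1$. Let $d_l$ be the dimension of the restriction of $(\mathcal X')^{F_{l-1}}$ to $g_lI_1$. By (S1), $\sum_ld_l\ge0.24D$.

Conjugation by $g_l^{-1}$ takes $(\mathcal X')^{F_{l-1}}$ into $\mathcal U_{\lambda_1}$, so (S8) gives $d_l\le\beta N\rho_l$. Together with (S10), this yields $d_l\le4\beta N\min(s,\rho_l)$. The left side of (S9) is therefore at least
$$\alpha N\cdot\frac{0.24D}{4\beta N}=6D,$$
a contradiction.

*Case 2: $\dim S^F<D/2$.* Let $\Theta=\sum\operatorname{ad}(w_l)^2$, summed over the indices used to build $F$. Each term is positive semidefinite for the Hilbert–Schmidt product. So any $u\in\ker\Theta$ commutes with these $w_l$, and hence with the projectors $P_{J_l}$.

Suppose such a $u$ also vanishes on $J_0$, which imposes at most $\nu^2$ conditions. Then $P_{J_0}u=0$, so $uJ_l\subseteq J_l\cap\ker P_{J_0}=0$ for each of these indices. The same holds for $u^\dagger$. It follows that
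$$\dim\Theta S\ge\dim S-\dim S^F-\nu^2\ge0.498D.$$

The space $\Theta S$ lies in $\operatorname{cr}(F)$. By Lemma 3(c), it also lies in $\sum_lg_l\cdot\mathcal U_{\lambda_2}$. By Lemma 3(b), the space $\mathcal Y=\Theta S\cap\mathcal U_{\lambda_3}$ has dimension at least $0.497D$.

Use Corollary 1(c) to choose $h_1,\dots,h_5\in V^t$ such that the spaces $h_iF$ are independent. Each space
$$\mathcal Y_i=(h_i\cdot\mathcal Y)\cap\mathcal U_{\lambda_4}\subseteq\operatorname{cr}(h_iF)$$
has dimension at least $0.496D$. Their sum has dimension at most $2D$. Hence, for some $i$, the space $\mathcal X=\mathcal Y_i\cap\sum_{i'<i}\mathcal Y_{i'}$ has dimension at least $0.12D$.

By (S2), its elements have images in $A=\sum_ih_iF$, and $\dim A\le N/100$. Apply (S9) to a complete flag. Each step with $\rho_l=1$ accounts for at most $\dim A$ dimensions of $\mathcal X'$, and the other steps account for none. There are therefore at least $11D/N$ steps with $\rho_l=1$. The left side of (S9) exceeds $10D$, again a contradiction. ∎

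### F. Completion of the proof

Let $\Lambda_\sigma$ be the annihilator of $\mathcal U_\sigma$ in $\mathfrak{sl}_N(\mathbb C)$ under the trace form.

**Lemma 8.** *There are a level $\sigma_0$ with $\eta\le\sigma_0=O(\eta\log^3N)$ and a subspace $F$ with $\dim F\le N/50$ such that $\Lambda_{\sigma_0}\subseteq\mathbb C\mathbb 1+\operatorname{cr}(F)$.*

*Proof.* Let $\mathcal R\subseteq\mathcal C_\lambda$ be the subspace given by Lemma 7, and let $b=O(1)$ be the dimension of its joint image.

*An orthogonal family.* For $c=(x,x')\in\mathcal R$, put $\Sigma(c)=\operatorname{im}x^\dagger+\operatorname{im}x'\subseteq E^0$. This space has dimension at most $b$. Requiring it to be orthogonal to a given vector imposes at most $b$ linear conditions on $c$. We can therefore choose $\Omega(N)$ nonzero elements $c_i\in\mathcal R$ with mutually orthogonal spaces $\Sigma(c_i)$.

Normalize them so that $G_i=c_ic_i^\dagger$ has trace one. The $G_i$ lie in a bounded set of bounded dimension, and $\operatorname{Tr}G_i^4\ge b^{-3}$. By the pigeonhole principle, we can keep $3m$ of them, with $m=\Omega(N)$, so close together that

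$$\operatorname{Tr}(G'G_jG''G_j)>0\tag{S11}$$

for every retained $j$ and all convex combinations $G',G''$ of the retained $G_i$.

Reduce $m$ by a constant factor so that $A=\sum_i\Sigma(c_i)$ has dimension at most $N/100$. Split the indices into three sets $\Gamma_1,\Gamma_2,\Gamma_3$ of size $m$.

For $i\ne j$, orthogonality gives

$$e_{ij}:=[c_i^{(1)\dagger},c_j^{(1)}]=x_i^\dagger x_j-x_j'x_i'^\dagger\in\mathcal U_{2\lambda}.$$

For $i\in\Gamma_1$, $j,j'\in\Gamma_2$ and $l\in\Gamma_3$, the bracket $[e_{ij},e_{j'l}]$ vanishes unless $j=j'$. In that case it equals

$$e^j_{il}=x_i^\dagger G_j^+x_l-x_l'G_j^-x_i'^\dagger,\qquad G_j^+=x_jx_j^\dagger,\quad G_j^-=x_j'^\dagger x_j' .$$

*A degenerate bilinear form.* Put $t=48bN$. Since $\delta\le\eta N$, there is a $\Delta$ with $\eta\le\Delta=O(\eta)$ and $t\delta/\Delta<m^2/2$. Increase $\lambda$ if necessary so that $\lambda\ge\Delta$, and put $\sigma_0=2(2\lambda+\Delta)$.

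Fix $\xi\in\Lambda_{\sigma_0}$. For $g\in V^t$, write $\xi_g=g^{-1}\cdot\xi$. Consider the form $\operatorname{Tr}(\xi_g[u,u'])$, where $u$ is a combination of the $e_{ij}$ and $u'$ is a combination of the $e_{j'l}$, with indices as above. Each space of coefficients has dimension $m^2$.

By Lemma 3(b), the conditions $g\cdot u\in\mathcal U_{2\lambda+\Delta}$ and $g\cdot u'\in\mathcal U_{2\lambda+\Delta}$ each have codimension less than $m^2/2$. By Lemma 3(c), the form vanishes when both hold. It is therefore degenerate.

The form is block diagonal, with blocks $B_j(g)=(\operatorname{Tr}\xi_ge^j_{il})_{il}$. Thus $\prod_j\det B_j(g)=0$ for all $g\in V^t$. By analyticity, one block $B_j(g)$ is singular for all $g$.

*A large eigenspace.* At a generic $g$, take unit left and right kernel vectors $v,v'$ of this block, and put $e=\sum v_iv'_le^j_{il}$. Its squared Hilbert–Schmidt norm is the trace in (S11), with $G'=\sum|v_i|^2G_i$ and $G''=\sum|v'_l|^2G_l$. So $e\ne0$. Also, $e$ has rank at most $2b$ and image in $A$.

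The constant-rank principle gives $\operatorname{Tr}(Y[e,\xi_g])=0$ for all $Y\in T$. Since $[e,\xi_g]$ has rank at most $4b$, Corollary 1(a) shows that it vanishes. Hence $\xi_g$ preserves $\operatorname{im}e$, and $\xi$ has an eigenvector in $gA$.

By Corollary 1(c), for generic $g$ the corresponding eigenspace has dimension greater than $N-\dim A$. So every $\xi\in\Lambda_{\sigma_0}$ is a scalar plus a matrix of rank less than $N/100$.

*A common subspace.* The scalar depends linearly on $\xi$, since a scalar matrix of rank less than $3N/100$ is zero. The low-rank parts therefore form a linear space. Let $\xi_0$ have maximal rank in it. By the constant-rank principle, every element of that space maps $\ker\xi_0$ into $\operatorname{im}\xi_0$. The subspace $F=\operatorname{im}\xi_0+\operatorname{im}\xi_0^\dagger$ has the required properties. ∎

*Proof of Proposition 1.* Use Corollary 1(c) to choose $h_1,h_2,h_3\in V^{12N}$ such that the spaces $F_i=h_iF$ are independent. Let $\sigma\ge\sigma_0$, and let $\xi\in\bigcap_ih_i\cdot\Lambda_\sigma$.

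By Lemma 8, there are scalars $a_i$ with $\xi-a_i\mathbb 1\in\operatorname{cr}(F_i)$. Each of these matrices has rank at most $N/25$, so the three scalars agree. By (S2), the image of $\xi-a_1\mathbb 1$ lies in
$$(F_1+F_2)\cap(F_1+F_3)\cap(F_2+F_3)=0.$$
Since $\xi$ is traceless, $\xi=0$.

The intersection is thus trivial, and Lemma 3(b) gives

$$\dim\Lambda_{2\sigma}\le\sum_i[\Lambda_{2\sigma}:h_i\cdot\Lambda_\sigma]=\sum_i[h_i\cdot\mathcal U_\sigma:\mathcal U_{2\sigma}]\le\frac{36N\delta}{\sigma}.$$

The function $\sigma\mapsto\min_S(r(S)-\sigma\dim S)$ is piecewise linear, with slope $-\dim\mathcal U_\sigma$. It equals $0$ at $\sigma=0$ and $r(\mathfrak{sl}_N)-(N^2-1)$ at $\sigma=1$. Using $\sigma_0\ge\eta\ge1/N$ and $\delta\le\eta N$, we obtain

$$r(\mathfrak{sl}_N)=\int_0^1\dim\Lambda_\sigma\,d\sigma\le2\sigma_0N^2+72N\delta\ln N=O(\eta N^2\log^3N).$$

Finally, the chosen run lies in layer $L+1$, so $N^2-1-f((L+1)K)\le r(\mathfrak{sl}_N)$. This proves Proposition 1, and with it Theorem 3. ∎
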